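\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dco}{\delta_{\mathrm{co}}}
\newcommand{\dgen}{\delta_{\mathrm{gen}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of the intrinsic complexity estimate\\
for global polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bank, Giusti, Heintz and Safey El Din showed that, under a
regularity condition, a global minimizer of a polynomial on a smooth real
variety can be computed in time cubic in an intrinsic degree.

\noindent We prove this by following a single point, the minimizer nearest
to a random point. It is a simple zero of a square system given by Cramer's
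rule. The proof needs no induction over the critical locus, no structure
theory of polar varieties and no covering lemma.

\noindent The degree must be measured in the charts in which one computes.
An example shows that this precision cannot be omitted from the original
statement without making an NP-hard problem easy.
\end{abstract}

\section{Introduction}

We give a short proof of the global optimization theorem of Bank, Giusti,
Heintz and Safey El Din \cite[Theorem 12]{BGHS}. The input is a circuit of
size $L$ for polynomials $G,F_1,\ldots,F_p$ of degree at most $d$ in $n$
variables, subject to Condition B below. The output is a global minimizer
of $G$ on the real zero set of $F_1,\ldots,F_p$, provided that one exists.
The cost is $L(nd)^{O(1)}\delta^3$, where $\delta$ is the largest degree of
certain varieties which are defined chart by chart.

The charts have to be specified. The argument in \cite{BGHS} first uses the
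$\binom np$ charts given by the maximal minors of the Jacobian. It then
removes the factor $\binom np$ by passing to random charts. Write $\dco$
for the degree in the first, coordinate charts and $\dgen$ for the degree
in a generic chart. The two stages give the bounds
\[
L\binom np(nd)^{O(1)}\dco^3
\qquad\text{and}\qquad
L(nd)^{O(1)}\dgen^3 .
\]
We prove both, from weaker hypotheses (Theorem \ref{t:main}). In
\cite{BGHS} the letter $\delta$ is introduced for $\dco$ and kept after the
change of charts. Read literally, the statement there therefore claims a
third bound, $L(nd)^{O(1)}\dco^3$. We do not prove this bound in general,
and the argument of \cite{BGHS} does not yield it either. Subsection
\ref{ss:example} shows that the change of charts can raise the degree from
$1$ to $2^{n/3}$, and that the third bound would solve the maximum cut
problem with polynomially many operations.

\medskip

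Worst case bounds for exact polynomial optimization can be found in Basu,
Pollack and Roy \cite{BPR}, Greuet and Safey El Din \cite{GS}, and Jeronimo
and Perrucci \cite{JP}. Safey El Din and Spaenlehauer \cite{SS} obtain
intrinsic bounds when the critical locus is finite and the projective
closure of the variety is smooth. The theorem considered here allows an
infinite critical locus, and the only earlier proof we know is that of
\cite{BGHS}. It shows by analytic continuation that $G$ is constant on each
complex component of the critical locus, and collects all critical values
by induction on the codimension. It also uses an exchange lemma for minors,
a sharpened form of the polar variety algorithm of \cite{BGHP}, and the
covering lemma \cite[Lemma 10]{BGHLMS}.

These steps become unnecessary if one selects the point to be computed
\emph{before} selecting a component or a chart. We take the global
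minimizer nearest to a random point. The geometry then takes place in a
small neighborhood of this minimizer, and one random chart suffices to see
it. The only algorithms we quote, apart from basic algebra, are a solver
for square systems and univariate sign determination. Both kinds are also
used in \cite{BGHS}.

Several ingredients are borrowed. The use of a nearest point goes back to
Seidenberg \cite{Sei}; see also \cite{ARS}. In \cite{BGHS} it is applied to
each component of the critical locus. The local dimension comparison and
the vanishing of $dG$ in our Lemma \ref{l:near} occur there too, as does
the device of inverting a Jacobian determinant. Lemma \ref{l:sard} is the
usual transversality argument (compare \cite[Lemma 2]{BGHLMS}), and Lemma
\ref{l:select} is a standard comparison of algebraic values (compare
\cite{JP}).

\subsection{Notions and notations}

Let $X=(X_1,\ldots,X_n)$. For a sequence $P=(P_1,\ldots,P_q)$ of
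polynomials and a polynomial $Q$, we write $\{P=0\}_Q$ for the set of zeros
of $P$ in $\C^n$ at which $Q\ne0$. The subscript $Q$ has the same meaning
for other sets, and the subscript $\R$ denotes real points. We write
$\nabla P$ for the list of gradients $\nabla P_1,\ldots,\nabla P_q$. A point
is \emph{$P$-regular} if these are linearly independent there.

The \emph{degree} of a locally closed set is the sum of the degrees of the
irreducible components of its closure. We use the following basic facts
\cite{He}. The B\'ezout inequality $\deg(A\cap B)\le\deg A\cdot\deg B$
holds. Equations of degree at most $D$ define in $\C^n$ a set of degree at
most $D^n$. The closure of a linear projection of $A$ has degree at most
$\deg A$. A proper subvariety of $\C^n$ of degree $e$ lies in the zero set
of a nonzero polynomial of degree at most $e$.

Let $Z=\{P=0\}_Q$ and $m=n-q$, and let $a=(a_0,a_1,\ldots)$ be a sequence
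of at least $m$ points of $\R^n$. For $1\le i\le m$, the \emph{$i$th dual
polar variety} of $Z$ associated with $a$ is the closure of the set of
$P$-regular points $x\in Z$ at which
\[
\nabla P(x),\quad a_0-x,\ \ldots,\ a_{m-i}-x
\]
are linearly dependent. This is the definition in \cite{BGHS}, with the
rows of the generic matrix rescaled. We need nothing about these varieties
beyond their definition. A property holds for \emph{generic} parameters if
it holds outside a proper algebraic subset of the parameter space.

\subsection{Algorithmic tools}

Circuits are over $\Q$ and may divide only by constants. Arithmetic
operations and comparisons in $\Q$ have unit cost. A probabilistic
algorithm works in time $\tau$ with error $\varepsilon$ if, with
probability at least $1-\varepsilon$, it returns a correct answer within
$\tau$ steps.

A \emph{representation} of a finite set $\Gamma\subset\C^n$ consists of a
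monic squarefree $q\in\Q[T]$ of degree $\#\Gamma$ and a vector
$v\in\Q[T]^n$, reduced modulo $q$, with $\Gamma=\{v(t):q(t)=0\}$. A real
point $v(t)$ is specified by the \emph{Thom encoding} of the real root $t$,
that is, by the signs of the derivatives of $q$ at $t$.

The first tool is the Kronecker algorithm \cite[Theorem 1]{GLS}. Explicit
error estimates for locally closed sets are given in \cite{GHMPPP}.

\begin{theorem}\label{t:kron}
Let $S_1,\ldots,S_n,Q\in\Q[X]$ have degree at most $D\ge2$ and be given by
a circuit of size $L$. Suppose that the Jacobian determinant of
$S=(S_1,\ldots,S_n)$ divides $Q$, and that every set
$\{S_1=\cdots=S_j=0\}_Q$ has degree at most $\delta$. Then, for
$0<\varepsilon\le1/4$, a representation of $\{S=0\}_Q$ can be computed with
error $\varepsilon$ in time $L(nD\log\varepsilon^{-1})^{O(1)}\delta^2$.
\end{theorem}

By the Jacobian criterion, our hypothesis implies the usual one: in
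$\Q[X]_Q$ each initial segment of $S$ is a reduced regular sequence or
generates the unit ideal. The empty set is represented by $q=1$, and the
trivial case $Q=0$ is detected by a random evaluation.

The second tool is sign determination \cite[Corollary 1]{Pe}, together with
Thom's lemma \cite[Chapter 2]{BPR}.

\begin{theorem}\label{t:sign}
Given a nonzero $q\in\Q[T]$ and $s$ further polynomials, all of degree at
most $e$, one can list the sign vectors of the latter at the real roots of
$q$ in time $O(se^2\log^3(2e))$. Distinct real roots of $q$ have distinct
Thom encodings, and two roots can be compared from their encodings in time
$O(e)$.
\end{theorem}

\begin{lemma}\label{l:select}
Let $G$ be given by a circuit of size $L$. From representations of $\nu$
sets of at most $\delta$ points each, one can find a real point of their
union with least value of $G$, if there is a real point, in time
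$O(\nu(L+n)\delta^3\log^3(2\delta))$.
\end{lemma}

\begin{proof}
It suffices to treat two nonempty sets, since we can keep the one
containing the best point and go on to the next. Let $(q_i,v_i)$, $i=1,2$,
represent them. Compute $g_i=G(v_i)\bmod q_i$ in time $O(L\delta^2)$. The
values of $G$ on the two sets are the roots of
\[
h(Y)=\prod_{i=1,2}\operatorname{Res}_T\bigl(q_i(T),Y-g_i(T)\bigr),
\qquad \deg h\le2\delta .
\]
In time $O(\delta^3)$ we obtain $h$ by interpolation, the powers
$g_i^j\bmod q_i$ for $j\le2\delta$, and all $h^{(j)}(g_i)\bmod q_i$ as
linear combinations of these powers. Apply Theorem \ref{t:sign} to $q_i$,
with its derivatives and the $h^{(j)}(g_i)\bmod q_i$ as further
polynomials. This gives the encoding of each real root $t$ of $q_i$,
together with that of $g_i(t)$ as a root of $h$. Compare the latter
encodings.
\end{proof}

\section{Optimization}

\subsection{Geometric considerations}

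Let $G$ and $F=(F_1,\ldots,F_p)$ be polynomials in $\Q[X]$ of degree at
most $d$, where $d\ge2$. Put $V=\{F=0\}$ and $r=n-p$. As in \cite{BGHS},
we assume throughout that $V_\R$ is nonempty and consists of $F$-regular
points. We take $r\ge1$; the case $r=0$ is settled after Theorem
\ref{t:main}. By Lagrange's rule, every minimizer of $G$ on $V_\R$ lies in
\[
W=\{x\in V:\ \nabla F(x),\nabla G(x)\text{ are linearly dependent}\}.
\]

A \emph{chart} is a sequence $b=(b_1,\ldots,b_r)$ of vectors of $\R^n$. Put
\[
\Delta=\det(\nabla F,b_1,\ldots,b_r),
\]
and let $M_i$ be the same determinant with $\nabla G$ in place of $b_i$.
For $1\le k\le r$ put
\[
Z_k=\{F=0,\ M_1=\cdots=M_k=0\}_\Delta .
\]
Where $\Delta\ne0$, Cramer's rule says that $M_i/\Delta$ is the coefficient
of $b_i$ in the expansion of $\nabla G$ in the basis
$\nabla F,b_1,\ldots,b_r$. Hence
\begin{equation}\label{e:W}
W_\Delta=Z_r\subset Z_k .
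\end{equation}

A \emph{coordinate chart} consists of $r$ distinct standard basis vectors
in their natural order. If $\mathcal J$ is the set of the remaining $p$
indices, then $\Delta$ and $M_i$ are, up to sign, the minors
$\Delta_{\mathcal J}$ and $M_i^{\mathcal J}$ of \cite{BGHS}. The random
charts of \cite{BGHS} arise by first multiplying the Jacobian on the right
by a random invertible matrix $A$. Up to the factor $\pm\det A$, this
amounts to taking for $b$ the rows of $A^{-1}$ with index outside
$\mathcal J$.

Let $D_k$ be the union of the irreducible components of $W$ of dimension
greater than $r-k$. We assume the following.

\medskip
\noindent\textbf{Condition B}
\begin{itemize}\itshape
\item[\textup{(B1)}] For every coordinate chart and $1\le k\le r$, all real
points of $Z_k\setminus D_k$ are $(F,M_1,\ldots,M_k)$-regular.
\item[\textup{(B2)}] All irreducible components of $W$ have dimension less
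than $r$.
\end{itemize}
The condition of this name in \cite{BGHS} also asks for a real point on
every component of $W$ and of $Z_k\setminus D_k$. We do not need this. We
assume nothing about other charts.

\medskip

We now apply Cramer's rule a second time. Fix a chart $b$, an index
$1\le k\le r$ and a sequence $a=(a_0,\ldots,a_{r-1})$ of points of $\R^n$.
Put
\[
m=r-k,\qquad P=(F,M_1,\ldots,M_k),\qquad
E=\det(\nabla P,\,a_m-X,\ldots,a_1-X).
\]
For $1\le i\le m$, let $N_i$ be the determinant $E$ with $a_0-X$ in place
of $a_{m+1-i}-X$. A point $x$ with $E(x)\ne0$ is $P$-regular and satisfies
\begin{equation}\label{e:N}
N_1(x)=\cdots=N_i(x)=0
\iff
a_0-x\in\operatorname{span}\bigl(\nabla P(x),a_1-x,\ldots,a_{m-i}-x\bigr).
\end{equation}
So $\{P=0,\ N_1=\cdots=N_i=0\}_{\Delta E}$ is the part of the $i$th dual
polar variety of $Z_k$ on which $\Delta E\ne0$.

The sequence $S=(P,N_1,\ldots,N_m)$ has $n$ members. Let $R$ be its
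Jacobian determinant with respect to $X$, and put
\[
Q=\Delta ER,\qquad \Gamma(b,k)=\{S=0\}_Q .
\]
This is a finite subset of $V$. The next two lemmas show that, for a
suitable $k$, it is likely to contain a global minimizer.

\begin{lemma}\label{l:near}
Suppose that $G$ attains its minimum on $V_\R$. In the closed set of global
minimizers, choose a point $x$ nearest to $a_0$. Let $C$ be a component of
$W$ through $x$ of largest dimension $m$, and put $k=r-m$. Then
$1\le k\le r$, and for this $k$ the following hold.
\begin{itemize}
\item[(a)] $\Delta(x)E(x)\ne0$ for some coordinate chart and some
$a_1,\ldots,a_m\in\R^n$.
\item[(b)] For every chart and all $a_1,\ldots,a_m\in\R^n$ with
$\Delta(x)E(x)\ne0$, we have $S(x)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The bounds on $k$ follow from (B2).

(a) Since $x$ is $F$-regular, some coordinate chart has $\Delta(x)\ne0$.
Then $x\in Z_k$ by \eqref{e:W}, and $x\notin D_k$ by the choice of $m$. By
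(B1) the vectors $\nabla P(x)$ are independent. Choose $a_1,\ldots,a_m$ so
that the $a_i-x$ complete them to a basis.

(b) By \eqref{e:W} we have $x\in C_\Delta\subset Z_k$. Since $x$ is
$P$-regular, exactly one component of $Z_k$ passes through $x$, and its
dimension is $n-p-k=m$. This component must be $C_\Delta$. A small
connected neighborhood $\Omega$ of $x$ in $(Z_k)_\R$ is therefore a real
manifold contained in $W_\Delta$.

At each point of $\Omega$ the vector $\nabla G$ is a combination of the
$\nabla F_j$, and these are normal to $\Omega\subset V_\R$. Hence $G$ is
constant on $\Omega$, and $\Omega$ consists of global minimizers. Thus $x$
is a point of $\Omega$ nearest to $a_0$. It follows that $a_0-x$ lies in
the normal space of $\Omega$ at $x$, which is spanned by $\nabla P(x)$. By
\eqref{e:N}, all $N_i(x)$ vanish.
\end{proof}

\begin{lemma}\label{l:sard}
Fix $b$, $k$ and $a_1,\ldots,a_m$. There is a nonzero polynomial $H$ of
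degree $(nd)^{O(n)}$ such that, if $H(a_0)\ne0$, then $R$ has no zero on
$\{S=0\}_{\Delta E}$.
\end{lemma}

\begin{proof}
Let $I$ be the set of pairs $(x,a_0)\in\C^{2n}$ with $S=0$ and
$\Delta E\ne0$. The polynomials $P$ do not involve $a_0$, and their
gradients are independent on $I$. The $N_i/E$ are $m$ of the coordinates of
$a_0-x$ in a basis which does not depend on $a_0$, so the $N_i$ have
independent differentials with respect to $a_0$. Hence $S$ has rank $n$
along $I$, and $I$ is empty or a manifold of dimension $n$.

The projection $(x,a_0)\mapsto a_0$ is critical on $I$ exactly where $R=0$.
By Sard's theorem the image of $I\cap\{R=0\}$ has measure zero. Being
constructible, it is not Zariski dense. The $n+1$ polynomials $S,R$ have
degree $(nd)^{O(1)}$ in $(x,a_0)$, so the closure of this image has degree
$(nd)^{O(n)}$. Take for $H$ a nonzero polynomial of at most that degree
which vanishes on it.
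\end{proof}

\subsection{Algorithms}

Let $G$ and $F$ be given by a circuit of size $L$. Let $\delta(b,a)$ be the
largest degree among
\begin{itemize}
\item the sets $\{F_1=\cdots=F_j=0\}_\Delta$, $1\le j\le p$;
\item the sets $Z_k$, $1\le k\le r$, and their dual polar varieties
associated with $a$.
\end{itemize}
Let $\dco$ be the least positive integer which bounds $\delta(b,a)$ for all
coordinate charts $b$ and generic $a$. This is the degree defined in
\cite[Subsection 3.2.2]{BGHS}. Let $\dgen$ be the least positive integer
which bounds $\delta(b,a)$ for generic $(b,a)$.

The closure of each set in the list is a union of components of a variety
defined by equations of degree $(nd)^{O(1)}$. Therefore
$\dco,\dgen\le(nd)^{O(n)}$. We check next that an unlucky choice of
parameters cannot raise the degrees which the solver meets.

\begin{lemma}\label{l:deg}
For all $a$, $b$, $k$ and $1\le j\le n$, the set
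$A=\{S_1=\cdots=S_j=0\}_Q$ has degree at most $\dgen$. If $b$ is a
coordinate chart, it has degree at most $\dco$.
\end{lemma}

\begin{proof}
By \eqref{e:N}, $A$ is a Zariski open subset of one of the sets in the
list. This proves both claims for generic parameters.

For arbitrary parameters, $R$ has no zero on $A$. So $A$ is empty or smooth
of pure dimension $n-j$, and $n-j$ generic hyperplanes cut it transversally
in $\deg A$ points. These points are simple zeros of a square system, and
$Q\ne0$ at each of them. By the implicit function theorem they persist when
$(b,a)$, or $a$ alone for the second claim, is moved to a nearby generic
value. By the B\'ezout inequality, the perturbed set has degree at least
$\deg A$.
\end{proof}

The algorithm has a coordinate version and a generic version. Let $K$ be
the least power of two above $(nd)^{cn}$, where $c$ is a sufficiently large
absolute constant. Random coordinates are drawn uniformly and independently
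from $\{1,\ldots,K\}$.

\begin{enumerate}
\item Choose $a$ at random. In the coordinate version, let $\mathcal B$ be
the set of all coordinate charts. In the generic version, let $\mathcal B$
consist of one random chart.
\item For $b\in\mathcal B$ and $1\le k\le r$, compute $\Gamma(b,k)$ by
Theorem \ref{t:kron}, with error $1/(12n2^n)$.
\item Using Lemma \ref{l:select}, return a real point of these sets at
which $G$ is least.
\end{enumerate}

\paragraph{Correctness.}
Suppose that the minimum is attained. To each $a_0$ assign $x$ and $k$ as
in Lemma \ref{l:near}. In the coordinate version, also assign the chart $b$
given by part (a) of that lemma; in the generic version, $b$ is the random
chart. We exclude three events.

The first is that $\Delta(x)E(x)=0$. Once $a_0$ is fixed, so are $x$ and
$k$. Then $\Delta(x)E(x)$ is a polynomial of degree $O(n^2)$ in the
remaining random coordinates. In both versions it is nonzero, by Lemma
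\ref{l:near}(a). A nonzero polynomial of degree $e$ vanishes at a random
point with probability at most $e/K$ \cite{Sch}. So this event has
probability $O(n^2)/K$.

The second is that $H(a_0)=0$ for the polynomial $H$ which Lemma
\ref{l:sard} attaches to one of the at most $n2^n$ systems of Step 2.
Fixing all random coordinates except those of $a_0$, we see that this has
probability at most $(nd)^{O(n)}/K$.

The third is that some call in Step 2 fails.

For large $c$ each event has probability at most $1/12$. If none occurs,
then $S(x)=0$ by Lemma \ref{l:near}(b) and $R(x)\ne0$ by Lemma
\ref{l:sard}. Thus $x\in\Gamma(b,k)$, and $x$ is among the points compared
in Step 3. All these points lie in $V_\R$, so the output is a global
minimizer.

\paragraph{Complexity.}
The polynomials $S$ and $Q$ arise from $F$ and $G$ by three rounds of
taking gradients and determinants. Taking all gradients multiplies the size
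of a circuit by $O(n)$, and a determinant has a division-free circuit of
size $n^{O(1)}$ \cite{Ber}. So we can construct a circuit of size
$Ln^{O(1)}$ for $S$ and $Q$, which have degree $(nd)^{O(1)}$.

Let $\delta$ be $\dco$ or $\dgen$, according to the version. By Lemma
\ref{l:deg}, Step 2 takes time $\#\mathcal B\cdot L(nd)^{O(1)}\delta^2$.
Since $\log\delta=O(n\log(nd))$, Step 3 takes time
$\#\mathcal B\cdot L(nd)^{O(1)}\delta^3$. For fixed $n,d,p,L,\delta$ we may
unroll the algorithm and cut it off at this time bound. The result is an
algebraic computation tree with the random numbers as parameters. This
completes the proof of the following theorem.

\begin{theorem}\label{t:main}
Let $G,F_1,\ldots,F_p\in\Q[X_1,\ldots,X_n]$ have degree at most $d$ and be
given by a circuit of size $L$. Assume that all points of $V_\R$ are
$F$-regular, that Condition B holds, and that $G$ attains its minimum on
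$V_\R$. Then a global minimizer is computed, with error $1/4$, by uniform
probabilistic algorithms over $\Q$ which work in time
\begin{itemize}
\item[(i)] $L\binom np(nd)^{O(1)}\delta^3$ for any $\delta\ge\dco$;
\item[(ii)] $L(nd)^{O(1)}\delta^3$ for any $\delta\ge\dgen$.
\end{itemize}
For fixed $n,d,p,L,\delta$, each algorithm is realized by an algebraic
computation tree over $\Q$ with random parameters, whose depth obeys the
same bound.
\end{theorem}

In the worst case both algorithms take time $L(nd)^{O(n)}$, which is
$(nd)^{O(n)}$ for densely given input. If $p=n$, the set $V_\R$ lies in
$\{F=0\}_\Delta$ with $\Delta=\det(\nabla F)$. Theorem \ref{t:kron} and
Lemma \ref{l:select} then give the same bounds directly.

\paragraph{The unconstrained case.}
The proof allows $p=0$. There is then one coordinate chart, with $\Delta=1$
and $M_i=\partial G/\partial X_i$. Condition (B1) is part of Condition D of
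\cite{BGHS}, and (B2) only excludes constant $G$. So (i) contains the
unconstrained version of \cite[Theorem 12]{BGHS}.

\subsection{The dependence of the degree on the charts}\label{ss:example}

Theorem \ref{t:main} gives the bound $L(nd)^{O(1)}\dco^3$ when $p$ or $n-p$
is bounded, and also when $\dgen\le(nd)^{O(1)}\dco$. The following example,
which is not needed for the proof above, shows what this bound would mean
in general.

\begin{proposition}\label{p:cut}
From a graph on $t$ vertices one can construct, in polynomial time, an
instance with $n=3t$, $p=2t$, $d=2$ and $L=O(t^2)$ which satisfies all
hypotheses of \cite[Theorem 12]{BGHS} and has $\dco=1$ and $\dgen\ge2^t$.
Its global minimizers encode the maximum cuts of the graph.
\end{proposition}

\begin{proof}
Take variables $X_i,Y_i,U_i$ for $1\le i\le t$, and put
\begin{gather*}
F_i=U_i(U_i-1),\qquad F_{t+i}=U_iX_i+(1-U_i)Y_i,\\
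G=\sum_{i=1}^t(X_i^2+Y_i^2)-\sum_{\{i,j\}\text{ an edge}}(U_i-U_j)^2 .
\end{gather*}
Then $V$ is the disjoint union of $2^t$ affine spaces $V_u$,
$u\in\{0,1\}^t$. The space $V_u$ is given by $U=u$, by $X_i=0$ when
$u_i=1$, and by $Y_i=0$ when $u_i=0$; the other $t$ coordinates are free.
The only critical point of $G$ on $V_u$ is $(X,Y,U)=(0,0,u)$. It minimizes
$G$ on $(V_u)_\R$, and its value is minus the size of the cut defined by
$u$. This proves the last assertion.

The Jacobian of $F$ splits into $t$ blocks
\[
\begin{pmatrix}0&0&2U_i-1\\ U_i&1-U_i&X_i-Y_i\end{pmatrix}.
\]
Its nonzero maximal minors are therefore, up to sign,
\[
\Delta_u=\prod_{i=1}^t(2U_i-1)\prod_{u_i=1}U_i\prod_{u_i=0}(1-U_i),
\qquad u\in\{0,1\}^t .
\]
Since $\Delta_u=\pm1$ on $V_u$, all points of $V$ are $F$-regular. For a
generic chart, $V_\Delta$ thus meets every $V_u$, and $\dgen\ge2^t$.

In a coordinate chart with $\Delta=0$ all our sets are empty. In the chart
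of $\Delta_u$, the equation $F_i=0$ means $U_i=u_i$, and $F_{t+i}=0$ then
means that one coordinate vanishes. So each
$\{F_1=\cdots=F_j=0\}_{\Delta_u}$ is open in an affine space, and
$V_{\Delta_u}=V_u$. On $V_u$ the $M_i$ are $\pm2$ times the free
coordinates. Hence each $Z_k$ is an affine space defined over $\R$, all of
whose points are $(F,M_1,\ldots,M_k)$-regular. As $W$ consists of $2^t$
real points, Condition B holds, including the requirements on real points
made in \cite{BGHS}.

Finally, for generic $a$ the $i$th dual polar variety of $Z_k$ is the
affine span of the orthogonal projections of $a_0,\ldots,a_{m-i}$ onto
$Z_k$. It has degree one, so $\dco=1$.
\end{proof}

A uniform algorithm of cost $L(nd)^{O(1)}\dco^3$ would thus solve the
NP-hard maximum cut problem in probabilistic polynomial time in the unit
cost model. The same change of charts is used in \cite[Theorem 11]{BGHS} to
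list all isolated local minimizers, and there the obstruction is
unconditional. The example has $2^t$ such points, all nondegenerate, so the
univariate polynomials representing them have total degree at least $2^t$,
although all degrees in the coordinate charts are at most one.

\section{Conclusion}

The intrinsic bound for global optimization rests on one local fact: near
the minimizer closest to a given point, the set of minimizers is the real
manifold $(Z_k)_\R$. Cramer's rule turns this into a square system whose
intermediate varieties are open parts of those defining the degree.

Condition B enters only in Lemma \ref{l:near}, and only at the point $x$.
It is therefore enough to assume (B1) at the global minimizers and (B2) for
the components of $W$ through them. Like the algorithm of \cite{BGHS}, ours
does not decide whether the minimum is attained; that question is treated
in \cite{GS}.

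\end{document}
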